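\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{On the first-stage uncertainty of prognostic covariate adjustment when the score is not independent of the trial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Prognostic covariate adjustment (PROCOVA) uses a learned outcome prediction as a covariate in the analysis of a randomized trial. Seya and Taguri showed that, under simple randomization, the error in this score can be ignored if the score is $L_2$-consistent and is learned independently of the trial. We remove the independence assumption and determine how much dependence can be tolerated. Consider all scores whose error is at most $\epsilon_n\to0$ and whose mutual information with the treatment assignments, given the baseline data, is at most $k_n$. Under simple, complete, permuted-block or matched-pair randomization, the first stage is negligible for all these scores if and only if $\epsilon_n^2k_n\to0$, provided the adjustment has a nonzero limiting slope. At the threshold, for simple and blocked designs, the possible limit distributions form exactly a Wasserstein ball with an explicit radius. This yields the worst-case coverage of the usual interval under simple randomization, and the smallest critical value that restores it. We also obtain sharp thresholds for model selection after unblinding, for overlapping samples and for blinded retraining. Under Pocock--Simon minimization the threshold is different: it is $\epsilon_n^2k_n\log(2n/k_n)\to0$.

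\medskip
\noindent\textbf{Keywords:} Blinding; Data leakage; Minimization; Mutual information; Prognostic score; Two-stage estimation.
\end{abstract}

\section{Introduction}
Adjusting for baseline covariates can make a randomized controlled trial more precise, and the gain depends on how well the covariates predict the outcome. Prognostic covariate adjustment (PROCOVA; Schuler et al., 2022) learns a prediction, the prognostic score, from historical data and enters it in an analysis of covariance (ANCOVA). The standard error is then computed as though the score were known.

Seya and Taguri (2026) justified this practice. Their most general result, Theorem 3, concerns simple randomization and a score that is independent of the trial and converges in $L_2$ to a nonconstant function $\rho^*$. It states that the estimators based on the learned score and on $\rho^*$ differ by $o_p(n^{-1/2})$. Schuler et al.\ (2022) had a related result for bounded scores.

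Independence can fail in several ways. The training database may contain trial participants, the model may be updated on blinded trial data, or one of many models may be picked after unblinding. Song et al.\ (2026) report serious undercoverage from overlapping samples in the related setting of prediction-powered inference. Existing theory allows the trial data to be reused by prescribing how the model is fitted. One can use cross-fitting (Wager et al., 2016; Bannick et al., 2025; Chernozhukov et al., 2026), limit the complexity of the model class (Guo and Basse, 2023), or require a stable algorithm (Chen et al., 2022). Alternatively, one can assume directly that the score error is balanced between the arms (Wang and Chan, 2026). These conditions do not say how much an arbitrary procedure may learn about the trial.

We address this question with mutual information, which Russo and Zou (2020) and Xu and Raginsky (2017) used to bound the bias of adaptive data analysis. Our upper bounds rest on their argument. Russo and Zou also showed that it has the right order for the maximum of Gaussian statistics. Banerjee (2026) bounds the loss of coverage after black-box selection in terms of leaked information. That bound is useful when the information is small, whereas here it may diverge.

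We show that the relevant quantity is the information that the score carries about the treatment assignments, multiplied by its squared error. The first stage is negligible when this product vanishes, and the condition cannot be weakened (Theorem~\ref{thm:main}). Theorem 3 of Seya and Taguri is a case of zero information. When the product has a positive limit, we find all possible limit distributions (Theorem~\ref{thm:ball}) and the exact worst-case coverage (Theorem~\ref{thm:wald}). Under minimization, an additional logarithmic factor is both necessary and sufficient (Theorem~\ref{thm:min}). Only second moments are assumed, and Theorems \ref{thm:main}--\ref{thm:min} hold with or without a treatment-by-score interaction.

Section 2 describes the setting. Section 3 gives the asymptotic results, Section 4 treats confidence intervals, and Section 5 discusses implications and limitations. All proofs are in the Appendix.

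\section{PROCOVA with a trial-dependent score}
Section \ref{sec:design} introduces the data and the designs. Section \ref{sec:score} defines the estimators and the two quantities that govern them.

\subsection{Trial data and randomization designs}\label{sec:design}
Let $U_i=(W_i,Y_i^0,Y_i^1)$, $i=1,\dots,n$, be independent and identically distributed covariates and potential outcomes, independent of the historical data $\tilde{\mathcal D}$. The assignments are $\bA=(A_1,\dots,A_n)\in\{0,1\}^n$, the observed outcomes are $Y_i=Y_i^{A_i}$, and the target is $\tau=\E[Y^1-Y^0]$. We call $\cB=(W_1,\dots,W_n,\tilde{\mathcal D})$ the baseline data. Fix a function $\rho^*$, which need not be the true prognostic score. The following conditions are assumed throughout.
\begin{itemize}
\item[(A1)] The law of $W$ is fixed and $0<\sigma_*^2:=\V[\rho^*(W)]<\infty$. The law of $(Y^0,Y^1)$ given $W$ may depend on $n$, but $\sup_n\E[(Y^a)^2]<\infty$ and $\mathrm{Cov}[Y^a,\rho^*(W)]/\sigma_*$ has a limit $c_a$ for $a=0,1$.
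\item[(A2)] Given $\cB$, the assignments are independent of the potential outcomes.
\end{itemize}

Fix $\pi\in(0,1)$ and let $|\cdot|$ be the Euclidean norm. A design is \emph{sub-Gaussian} if, for a constant $\nu$ that does not depend on $n$,
\begin{equation}\label{eq:subg}
\E\Big[\exp\Big\{\sum_{i=1}^n v_i(A_i-\pi)\Big\}\,\Big|\,\cB\Big]\le\exp(\nu|v|^2/2)\qquad\text{for all }v\in\mathbb R^n.
\end{equation}
This implies $\PP[A_i=1\mid\cB]=\pi$. Complete randomization with $\pi n$ treated subjects satisfies \eqref{eq:subg} with $\nu=1/2$; see Appendix \ref{app:const}.

In a \emph{block design}, $\cB$ determines a partition of the subjects into ordered blocks of size at most $\ell$, where $\ell$ is fixed. The number $N_n$ of blocks of full size satisfies $\ell N_n/n\to1$ in probability. Given $\cB$, each block receives an independent draw from a fixed law $Q$ on $\{0,1\}^\ell$ whose coordinates have mean $\pi$. A short block uses the first coordinates of its draw. Examples are simple randomization ($\ell=1$), matched pairs and stratified permuted blocks. The pairs or strata may be built from a historical score. A block design satisfies \eqref{eq:subg} with
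\begin{equation}\label{eq:nuQ}
\nu=\nu_Q:=\sup_{v\ne0}\frac{2}{|v|^2}\log\sum_{a}Q(a)\exp\{v^\top(a-\pi\mathbf 1)\}\in(0,\infty).
\end{equation}

\subsection{PROCOVA, score error and leakage}\label{sec:score}
The analysis uses a score only through its values in the trial. We therefore call any random vector $\hat\rho\in\mathbb R^n$ a \emph{score}. It may depend on all the data and on external randomization. We also write $\rho^*$ for the vector $(\rho^*(W_i))_{i\le n}$.

Let $\hat\tau(\hat\rho)$ be the least squares coefficient of $A_i$ in one of two regressions of $Y_i$. ANCOVA uses the regressors $(1,A_i,\hat\rho_i)$. ANHECOVA centers $\hat\rho_i$ at its sample mean and adds its product with $A_i$. The score is omitted if the regression is singular. Put
\[
b=\pi c_1+(1-\pi)c_0\quad\text{(ANCOVA)},\qquad b=(1-\pi)c_1+\pi c_0\quad\text{(ANHECOVA)}.
\]
This is the limiting slope of the adjustment. If $b=0$, adjusting for $\rho^*$ has no first-order effect. We say that the first stage is \emph{negligible} if
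\[
\Delta_n:=\sqrt n\{\hat\tau(\hat\rho)-\hat\tau(\rho^*)\}=o_p(1).
\]

Write $\langle v,w\rangle_n=n^{-1}\sum_iv_iw_i$ and $\|v\|_n^2=\langle v,v\rangle_n$. Let $u$ and $u^*$ be $\hat\rho$ and $\rho^*$ after centering and scaling to $\|\cdot\|_n=1$, with a constant vector mapped to zero. Choose the sign of $u$ so that $\langle u,u^*\rangle_n\ge0$. The \emph{error} and the \emph{leakage} of the score are
\[
\eta_n=\|u-u^*\|_n,\qquad I_n=I(\hat\rho;\bA\mid\cB),
\]
where $I$ is conditional mutual information in natural units. Always $0\le I_n\le n\log2$. The error is measured in the sample because a trial-dependent function can equal $\rho^*$ almost everywhere and still be arbitrary at $W_1,\dots,W_n$.

From now on, $\epsilon_n>0$ and $k_n$ are deterministic sequences with $\epsilon_n\to0$ and $1\le k_n\le n$. Let $\cC(\epsilon,k)$ be the class of score sequences such that
\[
\PP[\eta_n\le\epsilon_n]\to1\qquad\text{and}\qquad I_n\le k_n\ \text{ for all large }n.
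\]

\section{Asymptotic distributions}
Section \ref{sec:main} gives the threshold for a negligible first stage, and Section \ref{sec:ball} describes what happens at the threshold. Section \ref{sec:ex} applies the results to three kinds of data reuse. Section \ref{sec:min} turns to minimization.

\subsection{Conditions for a negligible first stage}\label{sec:main}
Appendix \ref{app:main} proves the two results of this section.

\begin{theorem}\label{thm:main}
Consider a sub-Gaussian design.
\begin{itemize}
\item[(i)] Every score with $\eta_n=o_p(1)$ satisfies $|\Delta_n|\le\eta_n\sqrt{1+I_n}\;O_p(1)$.
\item[(ii)] Let $b\ne0$. The first stage is negligible for every score in $\cC(\epsilon,k)$ if and only if $\epsilon_n^2k_n\to0$.
\end{itemize}
\end{theorem}

Suppose that $\hat\rho_i=\hat\rho(W_i)$ for a function learned from $\tilde{\mathcal D}$ alone, and put
\[
d_n^2=\E[\{\hat\rho(W)-\rho^*(W)\}^2\mid\tilde{\mathcal D}].
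\]
Then $I_n=0$. If $d_n=o_p(1)$, the conditional Markov inequality and Lemma \ref{lem:exp}(b) give $\eta_n=d_nO_p(1)$, and hence $\Delta_n=d_nO_p(1)$. This is Theorem 3 of Seya and Taguri (2026), with a rate, for both regressions and for every sub-Gaussian design. Their conclusion survives any bounded leakage, still without a rate condition on the score. It also survives diverging leakage of order $o(\epsilon_n^{-2})$.

In their setting, the remaining hypothesis $\eta_n=o_p(1)$ is necessary for each individual score.

\begin{proposition}\label{prop:nec}
Consider ANCOVA under simple randomization, with a fixed law of $U$ and $b\neq0$. For a score that is a function of $\cB$, the first stage is negligible if and only if $\eta_n=o_p(1)$.
\end{proposition}

\subsection{Limit distributions at the threshold}\label{sec:ball}
For a law $\mu$ on $\mathbb R$ and $r\in[0,\infty]$, let $\mathcal W(\mu,r)$ be the set of laws of $X+D$, where $X\sim\mu$, $\E[D^2]\le r^2$, and $X$ and $D$ may be dependent. This is the closed ball of radius $r$ in the quadratic Wasserstein distance. For $r=\infty$ it contains every law. The next theorem is proved in Appendix \ref{app:ball}.

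\begin{theorem}\label{thm:ball}
Consider a block design with $b\ne0$, and suppose that $\sqrt n\{\hat\tau(\rho^*)-\tau\}$ converges in distribution to $\mu$. Let $n\epsilon_n^2\to\infty$ and $\epsilon_n^2k_n\to\lambda\in[0,\infty]$. As the score ranges over $\cC(\epsilon,k)$, the set of limit distributions of $\sqrt n\{\hat\tau(\hat\rho)-\tau\}$ is exactly $\mathcal W(\mu,r)$, where
\begin{equation}\label{eq:r}
r=\frac{|b|\sqrt{2\nu_Q\lambda}}{\pi(1-\pi)}.
\end{equation}
Each of these limits is attained by selecting the score from a finite list that is built without using any assignment or trial outcome.
\end{theorem}

Thus $\lambda=0$ leaves only the known-score limit, while $\lambda=\infty$ allows any limit. If the law of $W$ has no atoms, the scores in the proof extend to functions that equal $\rho^*$ almost everywhere. Under simple randomization they then satisfy every assumption of Seya and Taguri except independence.

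For simple randomization, $\nu_Q=(1-2\pi)/[2\log\{(1-\pi)/\pi\}]$, read as $1/4$ at $\pi=1/2$. With 1:1 allocation, $\nu_Q=1/3$ for permuted blocks of four and $\nu_Q=1/2$ for pairs (Appendix \ref{app:const}). The same leakage can therefore move the estimator further under these blocked designs. This parallels the accidental bias of Efron (1971).

\subsection{Selection, overlap and blinded retraining}\label{sec:ex}
Leakage can often be bounded from what the model builder was allowed to see, whatever algorithm was used. In each of the following cases, $\cB$ and independent randomization may be used freely.
\begin{itemize}
\item[(a)] \emph{Selection.} A list of $M_n$ scores, $2\le M_n\le2^n$, is prepared from the baseline data. One of them is chosen by any rule after unblinding.
\item[(b)] \emph{Overlap.} The score uses $(A_i,Y_i)$ for a fixed set of $m_n\geq 1$ trial subjects.
\item[(c)] \emph{Blinded retraining.} The score uses $Y_1,\dots,Y_n$, but not $\bA$.
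\end{itemize}
For (c), let $f_a$ be the density of $(W,Y^a)$ with respect to a common dominating measure, and let $h_n^2=\int(\sqrt{f_1}-\sqrt{f_0})^2$. Appendix \ref{app:ex} proves the following.

\begin{corollary}\label{cor:ex}
Consider a sub-Gaussian design with $b\ne0$. In each case below, the leakage obeys the stated bound. The first stage is negligible for all scores of that type with $\PP[\eta_n\le\epsilon_n]\to1$ if and only if the stated condition holds.
\begin{center}
\begin{tabular}{lll}
\hline
Type of score & Bound on $I_n$ & Condition\\
\hline
(a) Selection & $\log M_n$ & $\epsilon_n^2\log M_n\to0$\\
(b) Overlap & $m_n\log2$ & $\epsilon_n^2m_n\to0$\\
(c) Blinded retraining & $nh_n^2$ & $\epsilon_n^2nh_n^2\to0$\\
\hline
\end{tabular}
\end{center}
\end{corollary}

If the two arms have the same law, a blinded score has no leakage. This is the principle behind covariance-adjusted randomization tests (Rosenbaum, 2002). By part (c), consistency still suffices when $h_n=O(n^{-1/2})$, for example under an effect of order $n^{-1/2}$ in a Gaussian shift model. If the arms differ by a fixed amount, however, blinded scores need $\epsilon_n=o(n^{-1/2})$, exactly as unrestricted scores do. This holds even when $\tau=0$ and the arms differ only in variance.

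\subsection{Extension to minimization}\label{sec:min}
We consider the minimization of Pocock and Simon (1975) with the squared imbalance criterion and $\pi=1/2$. There are at least two fixed factors, each a function of $W$ with finitely many, and at least two, levels. Every combination of levels, called a cell, has positive probability. The factors have positive weights $\omega_j$ that sum to one.

Let $\phi_i$ have one coordinate for each level of each factor $j$, equal to $\sqrt{\omega_j}$ if subject $i$ has that level and to zero otherwise. Put $x_i=2A_i-1$ and $\Lambda_i=\sum_{t\le i}x_t\phi_t$. For a fixed $p\in(1/2,1)$, the design sets $x_i=-\sign(\Lambda_{i-1}^\top\phi_i)$ with probability $p$, and the opposite otherwise. Ties are decided by a fair coin. Appendix \ref{app:min} proves the next result.

\begin{theorem}\label{thm:min}
Consider minimization as described above.
\begin{itemize}
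\item[(i)] If the score is learned from $\tilde{\mathcal D}$ alone and $d_n=o_p(1)$, the first stage is negligible.
\item[(ii)] Let $b\ne0$. The first stage is negligible for every score in $\cC(\epsilon,k)$ if and only if
\[
\epsilon_n^2k_n\log(2n/k_n)\to0.
\]
\end{itemize}
\end{theorem}

Minimization thus behaves like the other designs for an external score, but it tolerates less leakage. In particular, it is not sub-Gaussian. The reason is that, during a run of subjects from one cell, the assignments can stay correlated with a single alternating pattern however long the run lasts. One leaked bit reveals the phase of the pattern and so helps to predict the whole run. A trial contains runs of length of order $\log n$.

\section{Variance estimation}
In this section we consider ANCOVA under simple randomization, with a fixed law of $U$. Let
\[
\varepsilon=Y-\E[Y\mid A]-b\,\frac{\rho^*(W)-\E[\rho^*(W)]}{\sigma_*},\qquad V=\frac{\E[(A-\pi)^2\varepsilon^2]}{\pi^2(1-\pi)^2}.
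\]
Let $\hat V/n$ be the usual sandwich variance estimator for $\hat\tau(\hat\rho)$, which treats the score as known. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density. The proof of the following theorem is in Appendix \ref{app:wald}.

\begin{theorem}\label{thm:wald}
Let $b\neq0$, $V>0$, $n\epsilon_n^2\to\infty$ and $\epsilon_n^2k_n\to\lambda<\infty$, and define $r$ by \eqref{eq:r}. Then $\hat V\to V$ in probability for every score in $\cC(\epsilon,k)$. For each $z>0$,
\[
\sup_{\cC(\epsilon,k)}\ \limsup_{n\to\infty}\ \PP\Big[|\hat\tau(\hat\rho)-\tau|>z\sqrt{\hat V/n}\Big]=2\{1-\Phi(s)\},
\]
where $s$ is the smallest number in $[0,z]$ such that
\begin{equation}\label{eq:s}
2\int_s^z(z-x)^2\varphi(x)\,dx\le r^2/V.
\end{equation}
\end{theorem}

The standard error therefore gives no warning of the leakage. The smallest critical value that guarantees asymptotic coverage $1-\alpha$ is the $z$ that gives equality in \eqref{eq:s} at $s=\Phi^{-1}(1-\alpha/2)$.

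With 1:1 allocation, $r^2/V=2\lambda R^2/(1-R^2)$, where $R^2=2b^2/(\V[Y^0]+\V[Y^1])$ is the share of the within-arm variance removed by the adjustment. For $R^2=1/2$ and $\lambda=0.001$, the worst-case coverage of the nominal 95\% interval is about 90\%, and the corrected critical value is about $2.36$.

\section{Conclusion}
The first stage of PROCOVA can be ignored without independence between the score and the trial. Under sub-Gaussian designs, the squared error of a consistent score, multiplied by its information about the assignments, must vanish. Minimization requires an additional logarithmic factor. For an analysis plan, this suggests recording who had access to assignments and outcomes, and how many candidate models were available. A choice among a bounded number of consistent historical models has no first-order cost. Blinding protects fully only when the two arms are close in distribution.

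The converse statements in Theorems \ref{thm:main}--\ref{thm:wald} are worst-case results. A particular method, such as cross-fitting, can have large leakage and still have a negligible first stage. The corrected critical value also requires a bound on the score error, which cannot be observed because $\rho^*$ is unknown. It is best used in a sensitivity analysis.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Banerjee, S. (2026). A leakage bound for confidence sets after black-box selection. arXiv:2604.26706.

Bannick, M. S., Shao, J., Liu, J., Du, Y., Yi, Y., and Ye, T. (2025). A general form of covariate adjustment in clinical trials under covariate-adaptive randomization. \emph{Biometrika}, 112.

Berend, D. and Kontorovich, A. (2013). On the concentration of the missing mass. \emph{Electronic Communications in Probability}, 18(3).

Blanchet, J. and Murthy, K. (2019). Quantifying distributional model risk via optimal transport. \emph{Mathematics of Operations Research}, 44, 565--600.

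Bobkov, S. G. and G\"otze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{Journal of Functional Analysis}, 163, 1--28.

Chen, Q., Syrgkanis, V., and Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators. \emph{Advances in Neural Information Processing Systems}, 35.

Chernozhukov, V., Li, J., Ni, A., Horta\c{c}su, A., and Zhang, B. (2026). Design-based inference with AI predictions. arXiv:2611.39336.

Cover, T. M. and Thomas, J. A. (2006). \emph{Elements of Information Theory}, 2nd edition. Wiley.

Efron, B. (1971). Forcing a sequential experiment to be balanced. \emph{Biometrika}, 58, 403--417.

Guo, K. and Basse, G. (2023). The generalized Oaxaca--Blinder estimator. \emph{Journal of the American Statistical Association}, 118, 524--536.

Hu, Y. and Hu, F. (2012). Asymptotic properties of covariate-adaptive randomization. \emph{Annals of Statistics}, 40, 1794--1815.

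Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. \emph{Annals of Statistics}, 11, 286--295.

Meyn, S. and Tweedie, R. L. (2009). \emph{Markov Chains and Stochastic Stability}, 2nd edition. Cambridge University Press.

Pocock, S. J. and Simon, R. (1975). Sequential treatment assignment with balancing for prognostic factors in the controlled clinical trial. \emph{Biometrics}, 31, 103--115.

Rosenbaum, P. R. (2002). Covariance adjustment in randomized experiments and observational studies. \emph{Statistical Science}, 17, 286--327.

Russo, D. and Zou, J. (2020). How much does your data exploration overfit? Controlling bias via information usage. \emph{IEEE Transactions on Information Theory}, 66, 302--323. arXiv:1511.05219.

Schuler, A., Walsh, D., Hall, D., Walsh, J., and Fisher, C. (2022). Increasing the efficiency of randomized trial estimates via linear adjustment for a prognostic score. \emph{International Journal of Biostatistics}, 18, 329--356.

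Seya, N. and Taguri, M. (2026). On the uncertainty from the first-stage estimation of prognostic covariate adjustment in randomized controlled trials. arXiv:2604.01911.

Song, Y., Kluger, D. M., Parikh, H., and Gu, T. (2026). Demystifying prediction powered inference. arXiv:2601.20819.

Wager, S., Du, W., Taylor, J., and Tibshirani, R. J. (2016). High-dimensional regression adjustments in randomized experiments. \emph{Proceedings of the National Academy of Sciences}, 113, 12673--12678.

Wang, R. and Chan, K. C. G. (2026). Randomization inference with general prediction models. arXiv:2612.20424.

Xu, A. and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. \emph{Advances in Neural Information Processing Systems}, 30.
\par\endgroup

\appendix
\section{Appendix: Proofs}

\subsection{Preparation for the proofs}
The letters $c$ and $C$ denote positive constants that do not depend on $n$. In arm $a$, let $n_a$ be the sample size, $\bar v_a$ the mean of $v$, and $\hat c_a(v,w)$ the covariance with divisor $n_a$. Put $Z_n(v)=n^{-1/2}\sum_i(A_i-\pi)v_i$ and
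\begin{equation}\label{eq:G}
G_n(v):=\sqrt n(\bar v_1-\bar v_0)=\frac{Z_n(v)-\sqrt n(\bar A-\pi)\bar v}{\bar A(1-\bar A)}.
\end{equation}
Define $S_n=\sum_i(A_i-\pi)(u_i-u_i^*)/|u-u^*|$, with $S_n=0$ if $u=u^*$. Then $Z_n(u-u^*)=\eta_nS_n$.

The first lemma uses the design only through the bound
\begin{equation}\label{eq:M}
\E\Big[\Big\{\sum_{i=1}^n(A_i-\pi)\psi(U_i)\Big\}^2\Big]\le Cn\,\E[\psi(U)^2]\qquad\text{for every }\psi.
\end{equation}
Expanding \eqref{eq:subg} at $v=0$ gives $\E[Z_n(v)^2\mid\cB]\le\nu\|v\|_n^2$. By (A2), sub-Gaussian designs therefore satisfy \eqref{eq:M}. Appendix \ref{app:min} proves it for minimization.

\begin{lemma}\label{lem:exp}
Assume \eqref{eq:M}.
\begin{itemize}
\item[(a)] If $\eta_n=o_p(1)$, then $\displaystyle\Delta_n=-\frac{b+o_p(1)}{\pi(1-\pi)}\,\eta_nS_n+\eta_nO_p(1)$.
\item[(b)] If $\hat\rho=\rho^*+g$ with $\|g\|_n=o_p(1)$, then $\eta_n\le\{1+o_p(1)\}\|g\|_n/\sigma_*$ and
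\[
\Delta_n=-\frac{b+o_p(1)}{\sigma_*\pi(1-\pi)}\,Z_n(g)+o_p(1).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) The normal equations give $\hat\tau(v)=\bar Y_1-\bar Y_0-\hat b(v)(\bar v_1-\bar v_0)$, where
\[
\hat b(v)=\frac{\sum_an_a\hat c_a(v,Y)}{\sum_an_a\hat c_a(v,v)}\quad\text{(ANCOVA)},\qquad
\hat b(v)=\sum_a\frac{n_{1-a}}{n}\frac{\hat c_a(v,Y)}{\hat c_a(v,v)}\quad\text{(ANHECOVA)}.
\]
Both estimators are invariant under invertible affine maps of the score. Hence
\begin{equation}\label{eq:dec}
\Delta_n=-\hat b(u)G_n(u-u^*)-\{\hat b(u)-\hat b(u^*)\}G_n(u^*).
\end{equation}

By \eqref{eq:M}, $\bar A-\pi=O_p(n^{-1/2})$ and $G_n(u^*)=O_p(1)$. By \eqref{eq:M} and truncation, $n^{-1}\sum_iA_i\psi(U_i)-\pi\E[\psi(U)]=o_p(1)$ whenever $\psi(U)$ is uniformly integrable in $n$, and similarly in the control arm. This applies to $\rho^*$, $(\rho^*)^2$ and $Y^a$, and by the Cauchy--Schwarz inequality to $\rho^*Y^a$. Thus $\hat c_a(u^*,u^*)\to1$ and $\hat c_a(u^*,Y)\to c_a$ in probability, so $\hat b(u^*)\to b$.

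Next, $\hat c_a(Y,Y)=O_p(1)$ and $\hat c_a(u-u^*,u-u^*)\le(n/n_a)\eta_n^2$. By the Cauchy--Schwarz inequality, replacing $u^*$ with $u$ changes each covariance in $\hat b$ by $\eta_nO_p(1)$. So $\hat b(u)-\hat b(u^*)=\eta_nO_p(1)$. Since $u-u^*$ has mean zero, \eqref{eq:G} and \eqref{eq:dec} prove (a).

(b) Let $\hat\sigma$ and $\hat\sigma_*$ be the sample standard deviations of $\hat\rho$ and $\rho^*$. Both tend to $\sigma_*$, and the sample correlation $\hat r$ tends to one. The $\|\cdot\|_n$-distance from $\hat\sigma_*u^*$ to the line spanned by $u$ is $\hat\sigma_*(1-\hat r^2)^{1/2}$, and it is at most $\|g\|_n$. Since $\eta_n^2=2(1-\hat r^2)/(1+|\hat r|)$, the first claim follows. With probability tending to one,
\[
G_n(u-u^*)=G_n(g)/\hat\sigma+(\hat\sigma_*/\hat\sigma-1)G_n(u^*).
\]
Insert this in \eqref{eq:dec}, and use \eqref{eq:G} with $|\bar g|\le\|g\|_n$.
\end{proof}

The next lemma is a conditional form of the squared-error bound of Russo and Zou (2020). We keep a free parameter so as to obtain the exact constant.

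\begin{lemma}\label{lem:info}
Let $\cG$ be a random element and let $S=F(\hat\rho,\cG,\bA)$ be bounded. Suppose that $\E[\exp\{\theta F(v,\cG,\bA)\}\mid\cG]\le\exp(\nu\theta^2/2)$ for all fixed $v\in\mathbb R^n$ and $\theta\in\mathbb R$. Then, for $0<t<1$,
\[
\E[S^2]\le\frac{2\nu}{t}\Big\{I(\hat\rho;\bA\mid\cG)+\frac12\log\frac1{1-t}\Big\}.
\]
In particular, $\E[S^2]\le4\nu\{1+I(\hat\rho;\bA\mid\cG)\}$.
\end{lemma}

\begin{proof}
Let $P$ be the law of $(\hat\rho,\cG,\bA)$. Let $P'$ have the same laws of $(\hat\rho,\cG)$ and $(\cG,\bA)$, with $\hat\rho$ and $\bA$ independent given $\cG$. Then $\KL(P\|P')=I(\hat\rho;\bA\mid\cG)$. For an independent standard normal variable $N$,
\[
\E_{P'}[\exp\{tS^2/(2\nu)\}]=\E_{P'}[\exp(NS\sqrt{t/\nu})]\le\E[\exp(tN^2/2)]=(1-t)^{-1/2}.
\]
Apply the Donsker--Varadhan inequality $\E_P[\psi]\le\KL(P\|P')+\log\E_{P'}[\exp\psi]$ with $\psi=tS^2/(2\nu)$. The last claim follows with $t=1/2$.
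\end{proof}

Under \eqref{eq:subg}, the lemma applies to $S_n$ with $\cG=\cB$, because the coefficients in $S_n$ are functions of $(\hat\rho,\cB)$ and form a vector of norm at most one.

\subsection{Proofs of Theorem \ref{thm:main} and Proposition \ref{prop:nec}}\label{app:main}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:info} gives $S_n=O_p(\sqrt{1+I_n})$. Lemma \ref{lem:exp}(a) then gives (i) and the sufficiency in (ii).

For necessity, take an integer $m=m_n$ with $1\le m\le n$, and let $\hat\rho=\rho^*+g$ with
\begin{equation}\label{eq:reveal}
g_i=\tfrac12\sigma_*\epsilon_n\sqrt{n/m}\,(A_i-\pi)\,\mathbb I(i\le m).
\end{equation}
Given $\cB$, this score takes at most $2^m$ values, so $I_n\le m\log2$. Also $\|g\|_n\le\sigma_*\epsilon_n/2$ and
\[
Z_n(g)\ge\tfrac12\sigma_*\min(\pi,1-\pi)^2\,\epsilon_n\sqrt m.
\]
By Lemma \ref{lem:exp}(b), $\PP[\eta_n\le\epsilon_n]\to1$, and $\Delta_n=o_p(1)$ requires $\epsilon_n^2m\to0$. Take $m=\lfloor k_n\rfloor$. This argument uses only \eqref{eq:M}.
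\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nec}]
Sufficiency is Theorem \ref{thm:main}(i). For necessity, note that $G_n(u)=O_p(1)$, because $u$ is independent of $\bA$ and $\|u\|_n\le1$. Hence $\bar u_a=o_p(1)$ and $\hat b(u)=\langle u,Y\rangle_n+o_p(1)$, where $\hat b(0)=0$.

Put $b_n=\langle u,\pi Y^1+(1-\pi)Y^0\rangle_n$. Given $\cB$ and the potential outcomes, $\langle u,Y\rangle_n$ has mean $b_n$ and variance at most $\max_i(Y_i^1-Y_i^0)^2/n=o_p(1)$. Therefore
\[
\Delta_n=-\frac{Z_n(w)}{\bar A(1-\bar A)}+o_p(1),\qquad w=b_nu-bu^*.
\]
The vector $w$ is independent of $\bA$. Given $w$, the second moment of $Z_n(w)$ is $\pi(1-\pi)\|w\|_n^2$ and the fourth is at most $C\|w\|_n^4$. The Paley--Zygmund inequality gives $\PP[|Z_n(w)|\ge c\|w\|_n\mid w]\ge c$. So $\Delta_n=o_p(1)$ implies $\|w\|_n=o_p(1)$. Finally, when $u^*\ne0$,
\[
\|w\|_n\ge|b|(1-\langle u,u^*\rangle_n^2)^{1/2}\ge|b|\eta_n/\sqrt2.\qedhere
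\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:ball}}\label{app:ball}
Write $X_n=\sqrt n\{\hat\tau(\rho^*)-\tau\}$ and $\kappa^2=2\nu_Qb^2/\{\pi(1-\pi)\}^2$, so that $r^2=\kappa^2\lambda$.

\medskip\noindent\emph{Step 1: every limit is in the ball.}
We may assume $\lambda<\infty$. Put $D_n=-b\min(\eta_n,\epsilon_n)S_n/\{\pi(1-\pi)\}$. Lemma \ref{lem:info} gives $\limsup_n\E[D_n^2]\le r^2/t$ for every $t<1$, and hence $\limsup_n\E[D_n^2]\le r^2$. By Lemma \ref{lem:exp}(a), $\Delta_n=D_n+o_p(1)$. So $(X_n,\Delta_n)$ is tight. By Fatou's lemma, every subsequential limit $(X,D)$ has $X\sim\mu$ and $\E[D^2]\le r^2$.

For the converse we may assume $\lambda>0$, since $\hat\rho=\rho^*$ attains $\mu$.

\medskip\noindent\emph{Step 2: a fixed shift.}
Fix $d\in\mathbb R$ and $\theta\in(0,1)$. We build a list of $M_n(d)$ scores and select one of them so that
\begin{equation}\label{eq:step2}
\PP[\eta_n\le\epsilon_n]\to1,\qquad\Delta_n=d+o_p(1),\qquad\limsup_n\epsilon_n^2\log M_n(d)\le\frac{d^2}{\theta^4\kappa^2}.
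\end{equation}
For $d=0$ the list consists of $\rho^*$. For $d\ne0$ we combine the exponential tilting behind the duality of Bobkov and G\"otze (1999) with a random codebook, as in rate-distortion theory (Cover and Thomas, 2006).

Let $K(v)$ be the logarithm in \eqref{eq:nuQ}, and choose $v$ with $K(v)>\theta\nu_Q|v|^2/2$. Define
\[
Q'(a)=Q(a)\exp\{v^\top(a-\pi\mathbf1)-K(v)\},\qquad w=\sum_aQ'(a)(a-\pi\mathbf1),\qquad J=\KL(Q'\|Q).
\]
Then
\begin{equation}\label{eq:tilt}
J=v^\top w-K(v)<|v||w|-\theta\nu_Q|v|^2/2\le\frac{|w|^2}{2\theta\nu_Q}.
\end{equation}
In particular $w\neq0$, so $Q'\ne Q$ and $J>0$. Set
\[
m=\Big\{\frac{d\,\pi(1-\pi)}{\theta b|w|\epsilon_n}\Big\}^2,\qquad m_a=\lfloor mQ'(a)\rfloor,
\]
where $a$ ranges over the support of $Q$. Our assumptions give $m\to\infty$ and $m=o(n)$.

To generate a candidate $\rho^*+g$, mark each full block independently with probability $q=\min(1,m/N_n)$. On each marked block, let $g$ equal
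\[
-\sign(db)\,\theta\sigma_*\epsilon_n\sqrt{n/m}\;w/|w|,
\]
and let $g=0$ elsewhere. Call the candidate successful if, for every $a$, exactly $m_a$ marked blocks received the pattern $a$. A successful candidate has $\|g\|_n\le\theta\sigma_*\epsilon_n$ and
\[
Z_n(g)=-\sign(db)\,\theta\sigma_*\epsilon_n\,\frac{m|w|+O(1)}{\sqrt m}\longrightarrow-\frac{d\,\sigma_*\pi(1-\pi)}{b}.
\]

Let $N_{n,a}$ be the number of full blocks with pattern $a$. Then $N_{n,a}/N_n\to Q(a)$ in probability. Given the data, the numbers of marked blocks of the different patterns are independent binomial variables. With probability tending to one, the conditional probability of success is thus at least
\[
\prod_a\frac{\{(N_{n,a}-m_a)q\}^{m_a}}{m_a!}(1-q)^{N_{n,a}}.
\]
By Stirling's formula, the logarithm of this product is
\[
m\sum_a\Big\{Q'(a)\log\frac{Q(a)}{Q'(a)}+Q'(a)-Q(a)\Big\}+o_p(m)=-mJ+o_p(m).
\]
Let the list consist of $\rho^*$ and $\lceil\exp(mJ/\theta)\rceil$ independent candidates. With probability tending to one, some candidate is successful. Select the first such candidate, or $\rho^*$ if there is none. Lemma \ref{lem:exp}(b) gives the first two claims in \eqref{eq:step2}, and \eqref{eq:tilt} gives the third.

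\medskip\noindent\emph{Step 3: a random shift.}
Let $X\sim\mu$, and let $D$ take finitely many values, with $\E[D^2]<r^2$. Choose $\theta<1$ with $\E[D^2]<\theta^4r^2$. By the quantile coupling, with external randomization if needed, there are variables $X_n'\sim\mu$ such that $X_n-X_n'=o_p(1)$. Draw $D_n'$ from the conditional law of $D$ given $X=X_n'$, and use the score of Step 2 with $d=D_n'$. Then $\PP[\eta_n\le\epsilon_n]\to1$, and $X_n+\Delta_n$ converges in distribution to $X+D$.

Let $\xi$ be the external randomization that generates all the lists, and let $L_n$ be the position selected in list $D_n'$. The score is a function of $(\cB,\xi,D_n',L_n)$, and $\xi$ is independent of $(\cB,\bA)$. With $H$ denoting entropy,
\[
I_n\le I(D_n',L_n;\bA\mid\cB,\xi)\le H(D_n',L_n)\le H(D)+\E[\log M_n(D)].
\]
Hence $\limsup_n\epsilon_n^2I_n\le\E[D^2]/(\theta^4\kappa^2)<\lambda$, and $I_n\le k_n$ for all large $n$.

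\medskip\noindent\emph{Step 4: the whole ball.}
Let $\E[D^2]\le r^2$. Obtain $D^{(j)}$ by clipping $(1-1/j)D$ to $[-j,j]$ and rounding toward zero to a multiple of $1/j$. Then $D^{(j)}\to D$, and Step 3 applies to $D^{(j)}$. Choose integers $n_1<n_2<\cdots$ such that, for $n\ge n_j$, the $j$th score has $I_n\le k_n$ and $\PP[\eta_n>\epsilon_n]\le1/j$, and the law of $X_n+\Delta_n$ is within L\'evy distance $1/j$ of that of $X+D^{(j)}$. Use the $j$th score for $n_j\le n<n_{j+1}$. This sequence is in $\cC(\epsilon,k)$ and attains the law of $X+D$. \qed

\subsection{Proof of Corollary \ref{cor:ex}}\label{app:ex}
In (a), the leakage is at most the entropy of the selected index, as in Step 3 above. In (b), the released outcomes are independent of $\bA$ given $\cB$ and the released assignments. So the leakage is at most the entropy of $m_n$ binary variables. In both cases Theorem \ref{thm:main}(i) gives sufficiency. The score \eqref{eq:reveal} gives necessity, with $m=\lfloor\log_2M_n\rfloor$ in (a), and with the $m_n$ shared subjects in (b).

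For (c), put $\bar f=\pi f_1+(1-\pi)f_0$ and $\delta^2=\int(f_1-f_0)^2/\bar f$. Since $\bar f\le(\sqrt{f_1}+\sqrt{f_0})^2\le\bar f/\{\pi(1-\pi)\}$,
\[
h_n^2\le\delta^2\le h_n^2/\{\pi(1-\pi)\}.
\]
Given $(\cB,\bA)$, the outcomes are independent. The information $I(Y_1,\dots,Y_n;\bA\mid\cB)$ is at most the expected divergence of their conditional law from any law that depends only on $\cB$. Take the product of the conditional laws of the outcome given $W_i$ under $\bar f$. Using $\PP[A_i=1\mid\cB]=\pi$ and $\KL\le\chi^2$, we obtain
\[
I_n\le n\{\pi\KL(f_1\|\bar f)+(1-\pi)\KL(f_0\|\bar f)\}\le n\pi(1-\pi)\delta^2\le nh_n^2.
\]
Theorem \ref{thm:main}(i) again gives sufficiency.

For necessity, work along a subsequence with $\epsilon_n^2nh_n^2\ge c$, and use $\rho^*$ for the other $n$. Let $\psi=(f_1-f_0)/(\delta\bar f)$, $\psi_i^a=\psi(W_i,Y_i^a)$ and $\psi_i=\psi(W_i,Y_i)$. Then $\E[\psi_i^2]=1$, $\E[(\psi_i^a)^2]\le C$ and $\E[\psi_i^1-\psi_i^0]=\delta$. Moreover,
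\[
(A_i-\pi)\psi_i=\pi(1-\pi)(\psi_i^1-\psi_i^0)+(A_i-\pi)\{(1-\pi)\psi_i^1+\pi\psi_i^0\}.
\]
By \eqref{eq:M}, $Z_n(\psi)=\pi(1-\pi)\sqrt n\,\delta+O_p(1)$, and $\sqrt n\,\delta\to\infty$. Take $g=\tfrac12\sigma_*\epsilon_n\psi/\|\psi\|_n$, with $g=0$ if $\|\psi\|_n=0$. The score $\rho^*+g$ is blinded. Since $\PP[\|\psi\|_n\le2]\ge3/4$, the variable $Z_n(g)$ exceeds a positive constant with probability at least $3/4-o(1)$. Lemma \ref{lem:exp}(b) completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:min}}\label{app:min}
\emph{Step 1: returns to exact balance.}
We use a drift argument, as is usual for such designs (Hu and Hu, 2012). Continue enrollment indefinitely. Then $\Lambda_i$ is a Markov chain on the lattice generated by the possible values of $\phi_1$. It is irreducible because $p<1$, and its steps have length $|\phi_1|=1$.

By compactness, $\E[|z^\top\phi_1|]\ge c_0|z|$ on the span of the lattice, for some $c_0>0$. For $z\ne0$, the inequality $|z'|\le|z|+(|z'|^2-|z|^2)/(2|z|)$ gives
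\[
\E\big[|\Lambda_i|-|z|\;\big|\;\Lambda_{i-1}=z\big]\le-(2p-1)c_0+\frac1{2|z|}.
\]
Hence, for small $\theta>0$, the function $F(z)=\exp(\theta|z|)$ satisfies
\[
\E[F(\Lambda_i)\mid\Lambda_{i-1}=z]\le\gamma F(z)+C\,\mathbb I(z\in\mathcal K)
\]
for some $\gamma<1$ and a finite set $\mathcal K$. It follows that $\sup_i\E[F(\Lambda_i)]<\infty$. For an irreducible chain on a countable set, such an inequality also implies that the return time to any state has an exponential moment (Meyn and Tweedie, 2009, Chapter 15).

Let $T$ be the return time to zero. The visits to zero cut the subjects into excursions. Let $T_i$ be the length of the excursion that contains subject $i$. An excursion of length $t$ that contains $i$ has at most $t$ possible starting points, so $\PP[T_i=t]\le t\,\PP[T=t]$. Uniformly in $i$,
\begin{equation}\label{eq:tail}
\E[T_i]\le C,\qquad\PP[T_i>L]\le C\exp(-cL).
\end{equation}

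\medskip\noindent\emph{Step 2: symmetry, and part (i).}
Given $\cB$ and the potential outcomes, an assignment sequence has probability
\[
\prod_{i\le n}\big\{\tfrac12-(p-\tfrac12)\,x_i\sign(\Lambda_{i-1}^\top\phi_i)\big\}.
\]
Reversing all the signs in one excursion changes neither this probability nor the excursion boundaries. This includes the last excursion, which we cut off at $n$. Let $\cG$ consist of $\cB$ and the assignment sequence up to such reversals. Given $\cG$ and the potential outcomes, the excursions have independent fair signs.

The Cauchy--Schwarz inequality within each excursion now gives
\[
\E\Big[\Big\{\sum_ix_i\psi(U_i)\Big\}^2\Big]\le\sum_i\E[T_i\psi(U_i)^2]\le Cn\,\E[\psi(U)^2].
\]
For the last inequality, note that $T_i$ depends on $U_i$ only through its cell, and that each cell has positive probability. Thus \eqref{eq:M} holds. The trial is independent of $\tilde{\mathcal D}$, so we may apply \eqref{eq:M} to $g=\hat\rho-\rho^*$ given $\tilde{\mathcal D}$. This gives $Z_n(g)=o_p(1)$, and Markov's inequality gives $\|g\|_n=o_p(1)$. Lemma \ref{lem:exp}(b) proves (i).

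\medskip\noindent\emph{Step 3: sufficiency in (ii).}
Write $S_n=S'+S''$, where $S'$ collects the subjects in excursions of length at most $L$. For a vector $v$ supported on these excursions, the fair signs and the Cauchy--Schwarz inequality give
\[
\E\Big[\exp\Big\{\sum_iv_i(A_i-\tfrac12)\Big\}\,\Big|\,\cG\Big]\le\exp(L|v|^2/8).
\]
Since $\cG$ contains $\cB$ and is a function of $(\cB,\bA)$, the chain rule gives $I(\hat\rho;\bA\mid\cG)\le I_n$. Lemma \ref{lem:info} with $\nu=L/4$ yields $\E[(S')^2]\le L(1+I_n)$.

By the Cauchy--Schwarz inequality, $(S'')^2$ is at most the number of subjects in longer excursions. So \eqref{eq:tail} gives $\E[(S'')^2]\le Cn\exp(-cL)$. With $L=c^{-1}\log(2n/k_n)$, we obtain $\E[S_n^2]\le Ck_n\log(2n/k_n)$. Apply Lemma \ref{lem:exp}(a).

\medskip\noindent\emph{Step 4: runs from one cell.}
Consider a run of $L$ subjects from a cell with vector $\phi$. Number them $1,\dots,L$, and let $y_t$ be the value of $\Lambda^\top\phi$ after $t$ of them. Then $y_{t+1}=y_t+x_{t+1}$. Put $R=\sum_{t=0}^{L-1}(-1)^tx_{t+1}$.

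Suppose that $y_0$ is not an integer, so that no ties occur. The variables $\zeta_{t+1}=x_{t+1}\sign(y_t)$ are then independent, and equal $-1$ with probability $p$. The level $j_t=\lfloor|y_t|\rfloor$ follows
\[
j_{t+1}=\max(j_t+\zeta_{t+1},0).
\]
This chain has a stationary law proportional to $\{(1-p)/p\}^j$, under which $(-1)^j$ has mean $2p-1$. The sign of $y_t$ changes exactly when $j_{t+1}=j_t=0$. Hence $\sign(y_t)(-1)^{j_t+t}$ is constant in $t$, and the ergodic theorem gives
\begin{equation}\label{eq:run}
\frac{|R|}{L}=\Big|\frac1L\sum_{t=0}^{L-1}(-1)^{j_t}\zeta_{t+1}\Big|\longrightarrow(2p-1)^2
\end{equation}
in probability as $L\to\infty$. The law of $|R|$ depends on $y_0$ only through $j_0$, so the convergence is uniform over bounded sets of noninteger $y_0$.

\medskip\noindent\emph{Step 5: necessity in (ii).}
Work along a subsequence with $\epsilon_n^2k_n\log(2n/k_n)\ge c$. If $n/k_n$ is bounded along a further subsequence, use the score \eqref{eq:reveal}. We may therefore assume $n/k_n\to\infty$.

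Choose two cells that differ in exactly one factor, with vectors $\phi,\phi'$ and probabilities $q,q'$. Then $0<\phi^\top\phi'<1$. Cut the enrollment sequence into slots of length $2L+1$. Call a slot \emph{special} if it consists of $L$ subjects from the first cell, one from the second, and $L$ more from the first. The number $N$ of special slots is binomial with mean
\[
m_L=\lfloor n/(2L+1)\rfloor\,q^{2L}q'.
\]
Let $L$ be the largest integer with $m_L\ge k_n$. Then $L=O(\log n)$, so $m_L/m_{L+1}$ is bounded. Since $m_{L+1}<k_n$, for large $n$,
\[
k_n\le m_L\le Ck_n,\qquad L\ge c\log(2n/k_n)\to\infty.
\]

The middle subject of a special slot changes $\Lambda^\top\phi$ by $\pm\phi^\top\phi'$, which is not an integer. So at least one of the two runs starts at a noninteger value. Given that a slot is special, the two starting values are tight, uniformly in the slot and in $L$. For the first run, this holds because the slot is independent of the past and $\sup_i\E[F(\Lambda_i)]<\infty$. During that run, $|y_t|$ changes by at most one at each step and, when $|y_t|\ge1$, falls by one with probability $p>1/2$. Thus $\E[\exp(\theta|y_t|)]$ stays bounded for small $\theta$, which gives tightness for the second run.

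By \eqref{eq:run}, a special slot therefore has a run with $|R|\ge(2p-1)^2L/2$ with conditional probability $1-o(1)$, uniformly over slots. The number of special slots without such a run is $o_p(m_L)$. Since $m_L\ge1$, the Paley--Zygmund inequality gives $\PP[N\ge m_L/2]\ge1/8$. With probability at least $1/8-o(1)$, we thus have
\begin{equation}\label{eq:good}
N\ge k_n/2\qquad\text{and}\qquad\sum|R|\ge cNL,
\end{equation}
where the sum is over the $2N$ runs in special slots.

On each of these runs, give subject $t+1$ the value
\[
g=\pm(-1)^t\,\tfrac12\sigma_*\epsilon_n\sqrt{n/(2LN)},
\]
with the plus sign if that run has $R\ge0$. Let $g=0$ elsewhere, and put $\hat\rho=\rho^*+g$. Then $\|g\|_n\le\sigma_*\epsilon_n/2$. On the event \eqref{eq:good},
\[
Z_n(g)=\frac{\sigma_*\epsilon_n\sum|R|}{4\sqrt{2LN}}\ge c\,\epsilon_n\sqrt{k_nL},
\]
which is bounded away from zero. Given $\cB$, the score takes at most $4^N$ values, so $I_n\le m_L\log4\le C_1k_n$ for some $C_1\ge1$. Finally, toss an independent coin, and use this score with probability $1/C_1$ and $\rho^*$ otherwise. The resulting score has $I_n\le k_n$. By Lemma \ref{lem:exp}(b), it belongs to $\cC(\epsilon,k)$ and its first stage is not negligible. \qed

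\subsection{Proof of Theorem \ref{thm:wald}}\label{app:wald}
Let $\tilde A_i=A_i-\bar A-\langle\bA,u\rangle_nu_i$ and $\hat\varepsilon_i=Y_i-\bar Y_{A_i}-\hat b(u)(u_i-\bar u_{A_i})$. By the Frisch--Waugh--Lovell theorem,
\[
\hat V=\frac{n^{-1}\sum_i\tilde A_i^2\hat\varepsilon_i^2}{(n^{-1}\sum_i\tilde A_i^2)^2}.
\]
Since $\lambda<\infty$, we have $\eta_nS_n=O_p(1)$. Hence $G_n(u)=O_p(1)$ and $\langle\bA,u\rangle_n=O_p(n^{-1/2})$. Also $\max_i|u_i|\le\max_i|u_i^*|+\sqrt n\,\eta_n=o_p(\sqrt n)$. Therefore $\max_i|\tilde A_i-(A_i-\pi)|=o_p(1)$. Since $\hat b(u)\to b$ and $\eta_n\to0$ in probability, $\|\hat\varepsilon-\varepsilon\|_n=o_p(1)$. The law of large numbers now gives $\hat V\to V$. In addition, $\sqrt n\{\hat\tau(\rho^*)-\tau\}=G_n(\varepsilon)+o_p(1)$ converges in distribution to $N(0,V)$.

It remains to maximize a probability over a Wasserstein ball, a problem treated in general by Blanchet and Murthy (2019). By Step 1 in Appendix \ref{app:ball}, the Wald statistic is tight, and each subsequential limit is the law of $X+D$ with $X\sim N(0,1)$ and $\E[D^2]\le r^2/V$. Let $E=\{|X+D|\ge z\}$ and write $\PP[E]=2\{1-\Phi(s')\}$. On $E$ we have $|D|\ge(z-|X|)_+$, which is nonincreasing in $|X|$. Thus
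\[
r^2/V\ge\E[(z-|X|)_+^2\,\mathbb I(E)]\ge\E[(z-|X|)_+^2\,\mathbb I(|X|\ge s')].
\]
So $s'\ge s$, and the portmanteau theorem gives the upper bound.

If $s=z$, the score $\rho^*$ attains the bound. Otherwise take $s<s'<z$, and let $D$ move $X$ to $z'\sign(X)$ when $s'\le|X|\le z$, with $D=0$ elsewhere. For $z'>z$ close to $z$, we have $\E[D^2]\le r^2/V$. By Theorem \ref{thm:ball}, some score attains this limit, and its noncoverage tends to $2\{1-\Phi(s')\}$. Let $s'\downarrow s$. \qed

\subsection{Constants for the standard designs}\label{app:const}
Under complete randomization, the assignments are negatively associated (Joag-Dev and Proschan, 1983). Together with Hoeffding's lemma, this gives \eqref{eq:subg} with $\nu=1/4$ when all $v_i$ have the same sign. Splitting $v$ into its positive and negative parts and using the Cauchy--Schwarz inequality gives $\nu=1/2$ in general.

For $A\sim\mathrm{Bernoulli}(\pi)$, the Kearns--Saul inequality (see Berend and Kontorovich, 2013) states that
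\[
\log\E[\exp\{t(A-\pi)\}]\le\frac{(1-2\pi)\,t^2}{4\log\{(1-\pi)/\pi\}}\qquad\text{for all real }t.
\]
Equality holds at $t=2\log\{(1-\pi)/\pi\}$. For $\pi=1/2$ the right side is $t^2/8$, which is sharp as $t\to0$. This gives $\nu_Q$ for simple randomization.

For a pair, the centered assignment is $\pm(1/2,-1/2)$, so $\nu_Q=1/2$. For a balanced block of four, it is uniform on three orthonormal vectors and their negatives. Comparing power series bounds its moment generating function by $(2+\cosh|v|)/3\le\exp(|v|^2/6)$. The variance along each of the three vectors is $1/3$, so $\nu_Q=1/3$.

\end{document}
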